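\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[theorem]{Example}

\title{A Note on the Triangular Characterizations of Majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bruno and Vaccaro characterized majorization between nonnegative, nonincreasing
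vectors of length $n$ by lower (or upper) triangular row-stochastic matrices,
and by sequences of at most $n-1$ elementary transforms. We prove all these
characterizations at once, by writing down a single chain of $n$ vectors and
reading it in both directions. We also give short proofs of their sparsity
bounds and of their entropy inequality for positive, nonincreasing probability
vectors.
\end{abstract}

\section{Introduction}

Majorization compares two vectors with the same sum according to how evenly
that sum is shared among the components. It is a standard tool in economics,
matrix analysis and information theory, and much of its usefulness comes from
the fact that it can be realized by simple linear maps \cite{MOA}. Bruno and
Vaccaro \cite{BV} showed that, for nonnegative vectors in nonincreasing order,
these maps can be taken to be triangular row-stochastic matrices, built from at
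most $n-1$ transfers between two components. Their proof finds the transfers by
two greedy procedures. The point of this note is that no procedure is needed,
because the intermediate vectors can be given by a formula.

Section~\ref{pre} fixes the notation and reviews the known proofs.
Section~\ref{main} contains the complete proof of the main result of \cite{BV}.
The complementary results of that paper, on sparse matrices and on entropy, are
treated in Sections~\ref{sparse} and~\ref{appl}.

\section{Preliminaries}\label{pre}

The letters $\x$ and $\y$ always denote row vectors in $\mathbb{R}_+^n$ with
nonincreasing components; zero components are allowed. As in \cite{BV}, the
vectors met on the way from one to the other need not be ordered, and they are
never rearranged. We write $\e_1,\dots,\e_n$ for the standard basis, and we set
\begin{equation}\label{d}
d_k=\sum_{i=1}^k (y_i-x_i),\qquad k=1,\dots,n.
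\end{equation}

\begin{definition}[{\cite[Ch.~1]{MOA}}]
We write $\x\prec\y$, and say that $\y$ \emph{majorizes} $\x$, if
$d_1,\dots,d_{n-1}\geq 0$ and $d_n=0$.
\end{definition}

\begin{definition}
A square matrix is \emph{row-stochastic} if its entries are nonnegative and
each row sums to $1$. It is \emph{doubly stochastic} if each column also sums
to $1$.
\end{definition}

Classically, $\x\prec\y$ is equivalent to $\x=\y\bP$ with $\bP$ doubly
stochastic, and $\bP$ can be taken to be a product of at most $n-1$ averagings
of two components, called $\bT$-transforms \cite[Ch.~2]{MOA}.
Theorem~\ref{th:main} below is the triangular analogue of this fact.

The part of that theorem which concerns matrices alone predates \cite{BV}. For
probability vectors it is the coupling characterization of stochastic
dominance, usually proved by the quantile coupling, which does not by itself
supply the $n-1$ transforms. It also appears in Narasimhachar and Gour
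\cite[Lemma~S2.3]{NG}, and it has recently been extended to block triangular
matrices \cite[Theorem~3.4]{CCGL}. Li \cite[Lemma~10 of the arXiv version]{Li}
obtains a lower triangular matrix with at most one off-diagonal nonzero entry
per row, and such a matrix does factor into $n-1$ transforms. His proof is a
recursion in the style of the alias method, which at each index searches for a
suitable set of later indices. The proofs in \cite{BV} select a pair of
indices, check range by range that the partial sum inequalities survive the
transfer, iterate, and count the steps. This is done separately in the lower
and in the upper triangular case.

Our starting point is classical as well. When $d_n=0$, one has
$\y-\x=\sum_{k<n}d_k(\e_k-\e_{k+1})$, and $d_k$ is familiar from the
one-dimensional earth mover's distance as the net flow between positions $k$
and $k+1$ (see, e.g., \cite{CG}). What we observe is that these flows, taken in
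their natural order, already are the transforms required in \cite{BV}, in both
directions. There are then no indices to select, no inequalities to maintain,
and no termination argument.

\section{Majorization by triangular stochastic matrices}\label{main}

The transforms of \cite{BV} take a fraction $\lambda$ of one component and hand
it to another. An $\bA$-transform moves this amount to the left, and a
$\bB$-transform moves it to the right.

Formally, let $i<j$ and $\lambda\in[0,1]$. An \emph{$\bA$-transform} is the
identity matrix with row $j$ replaced by $\lambda\e_i+(1-\lambda)\e_j$. A
\emph{$\bB$-transform} is the identity matrix with row $i$ replaced by
$(1-\lambda)\e_i+\lambda\e_j$. Both are row-stochastic; the first is lower
triangular and the second is upper triangular. Multiplied on the right of a
vector, they change only the components in positions $i$ and $j$. On these two
components, for any $a,b,\delta\geq0$, we have
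\begin{equation}\label{move}
(a+\delta,\;b)
\xrightarrow{\ \bB,\ \ \lambda=\delta/(a+\delta)\ }
(a,\;b+\delta)
\xrightarrow{\ \bA,\ \ \lambda=\delta/(b+\delta)\ }
(a+\delta,\;b),
\end{equation}
where $0/0$ is read as $0$.

\begin{theorem}[{\cite[Theorems~3.6 and~4.6]{BV}}]\label{th:main}
For nonincreasing $\x,\y\in\mathbb{R}_+^n$, these five statements are
equivalent:
\begin{enumerate}
\item[(1)] $\x\prec\y$;
\item[(2)] some sequence of at most $n-1$ $\bA$-transforms takes $\x$ to $\y$;
\item[(3)] there is a lower triangular row-stochastic $\bL$ with $\y=\x\bL$;
\item[(4)] some sequence of at most $n-1$ $\bB$-transforms takes $\y$ to $\x$;
\item[(5)] there is an upper triangular row-stochastic $\bU$ with $\x=\y\bU$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (1), and put
\begin{equation}\label{chain}
\z^k=(x_1,\dots,x_{k-1},\;x_k+d_k,\;y_{k+1},\dots,y_n),\qquad k=1,\dots,n.
\end{equation}
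Then $\z^1=\y$ and $\z^n=\x$. The vectors $\z^k$ and $\z^{k+1}$ agree outside
positions $k$ and $k+1$. Since $x_{k+1}+d_{k+1}=y_{k+1}+d_k$, in these
positions they read
\[
(x_k+d_k,\;y_{k+1})\qquad\text{and}\qquad(x_k,\;y_{k+1}+d_k).
\]
As $x_k,y_{k+1},d_k\geq0$, by \eqref{move} a $\bB$-transform takes $\z^k$ to
$\z^{k+1}$, and an $\bA$-transform takes $\z^{k+1}$ to $\z^k$. This proves (4)
and (2).

Next, (2) implies (3) and (4) implies (5), because matrix products preserve
nonnegativity, unit row sums, and each kind of triangularity.

Finally, (3) and (5) give, respectively,
\[
\sum_{j\leq k}y_j=\sum_{i=1}^n x_i\sum_{j\leq k}L_{ij}\geq\sum_{i\leq k}x_i
\qquad\text{and}\qquad
\sum_{j\leq k}x_j=\sum_{i\leq k}y_i\sum_{j\leq k}U_{ij}\leq\sum_{i\leq k}y_i,
\]
since $\sum_{j\leq k}L_{ij}=1$ and $\sum_{j\leq k}U_{ij}\leq1$ for $i\leq k$.
Both are equalities for $k=n$. Thus each of (3) and (5) implies (1).
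\end{proof}

The last two paragraphs of the proof apply to any finite number of transforms.
Hence ``at most $n-1$'' may be replaced by ``finitely many'' in (2) and (4),
which gives \cite[Theorems~3.1 and~4.1]{BV}. The proof also shows that
transforms between adjacent positions suffice.

\begin{example}\label{ex}
Take $\y=(6,2,1)$ and $\x=(3,3,3)$, a shortened and rescaled form of the example
in \cite{BV}. Here $(d_1,d_2,d_3)=(3,2,0)$, and the chain \eqref{chain} is
\[
(6,2,1),\qquad(3,5,1),\qquad(3,3,3).
\]
From left to right we use $\bB$-transforms with $\lambda=1/2$ and then
$\lambda=2/5$. From right to left we use $\bA$-transforms with $\lambda=2/3$
and then $\lambda=3/5$. The two products are
\[
\bU=\begin{bmatrix}1/2&3/10&1/5\\0&3/5&2/5\\0&0&1\end{bmatrix},
\qquad
\bL=\begin{bmatrix}1&0&0\\3/5&2/5&0\\2/5&4/15&1/3\end{bmatrix}.
\]
\end{example}

\section{Majorization by sparse triangular stochastic matrices}\label{sparse}

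Corollaries 3.5 and 4.5 of \cite{BV} add that $\bL$ and $\bU$ can be chosen with
at most $2n-1$ nonzero entries. The matrices of Example~\ref{ex} exceed this
bound, because the middle component passes on part of what it receives. To avoid
this, we match surpluses directly with deficits. The tool is the standard
quantile coupling, also known as the northwest corner rule (see, e.g.,
\cite{Hof}).

\begin{theorem}\label{th:sparse}
Let $\x,\y\in\mathbb{R}_+^n$ be nonincreasing, with $\x\prec\y$. The transforms
in statements {\rm(2)} and {\rm(4)} of Theorem~\ref{th:main} can be chosen so
that their products $\bL$ and $\bU$ each have at most $2n-1$ nonzero entries.
\end{theorem}

\begin{proof}
We may assume $\x\neq\y$. Let $p_i=\max\{y_i-x_i,0\}$ and
$q_i=\max\{x_i-y_i,0\}$, so that $p_iq_i=0$. Their partial sums $P_k$ and $Q_k$,
with $P_0=Q_0=0$, satisfy $P_k-Q_k=d_k$ for $k\geq1$. Therefore the intervals
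$I_i=(P_{i-1},P_i]$ and the intervals $J_j=(Q_{j-1},Q_j]$ form two partitions of
$(0,P_n]$, with some parts empty. If $f_{ij}$ is the length of $I_i\cap J_j$,
then
\begin{equation}\label{marg}
\sum_j f_{ij}=p_i,\qquad \sum_i f_{ij}=q_j.
\end{equation}
If $f_{ij}>0$, then $P_{i-1}<Q_j\leq P_j$ and $p_iq_j>0$, whence $i<j$.

At most $n$ of the $2n$ intervals are nonempty, and two of these end at $P_n$,
so they have at most $n-1$ distinct right endpoints. The nonempty sets
$I_i\cap J_j$ are disjoint, and each contains such an endpoint. Hence $f_{ij}>0$
for at most $n-1$ pairs $(i,j)$.

Start from $\y$ and, for each of these pairs in any order, move the amount
$f_{ij}$ from position $i$ to position $j$. No position both gives and receives,
so by \eqref{marg} the $k$-th component passes monotonically from $y_k$ to
$x_k$, and stays nonnegative. By \eqref{move}, every move is a $\bB$-transform
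and is undone by an $\bA$-transform.

In either product, a nonzero entry $(\ell,m)$ with $\ell\neq m$ requires a path
of moves from $\ell$ to $m$. Since no position both gives and receives, the path
is a single move. Thus at most $n-1$ entries off the diagonal are nonzero.
\end{proof}

\begin{example}
For the vectors of Example~\ref{ex}, the positive amounts are $f_{12}=1$ and
$f_{13}=2$. They give
\[
\bU=\begin{bmatrix}1/2&1/6&1/3\\0&1&0\\0&0&1\end{bmatrix},
\qquad
\bL=\begin{bmatrix}1&0&0\\1/3&2/3&0\\2/3&0&1/3\end{bmatrix}.
\]
\end{example}

\section{Applications}\label{appl}

Let $\cP_n$ be the set of probability vectors with $x_1\geq\dots\geq x_n>0$, and
let $\bu=(1/n,\dots,1/n)$. The Shannon entropy of $\x\in\cP_n$ and the Dobrushin
coefficient of a row-stochastic matrix $\bC$ are
\[
H(\x)=-\sum_j x_j\log_2x_j,
\qquad
\alpha(\bC)=\min_{\ell,m}\sum_j\min\{C_{\ell j},C_{mj}\}.
\]
Majorization $\x\prec\y$ implies $H(\x)\geq H(\y)$. Cohen, Derriennic and
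Zb\u{a}ganu \cite{CDZ} sharpened this to
$H(\x)\geq\alpha(\bP)\log_2n+(1-\alpha(\bP))H(\y)$, where $\x=\y\bP$ and $\bP$
is doubly stochastic. Theorem~5.1 of \cite{BV} is a counterpart for the
particular matrix $\bU$ produced by the greedy procedure, and its proof follows
that procedure one factor at a time. We show that the way in which $\bU$ is
built plays no role. The next theorem therefore covers the matrix of \cite{BV}
as well as those constructed above.

\begin{theorem}\label{th:entropy}
Let $\x,\y\in\cP_n$ be distinct, and let $\bU$ be any upper triangular
row-stochastic matrix with $\x=\y\bU$. Put $\alpha=\alpha(\bU)$ and
$\bv=\bu\bU$. Then
\begin{align}
H(\x)&\geq(1-\alpha)H(\y)+\sum_{j=1}^n x_j\log_2\frac1{v_j}-(1-\alpha)\log_2n
\label{first}\\
&>\alpha\log_2n+(1-\alpha)H(\y).\label{second}
\end{align}
\end{theorem}

In \cite{BV}, inequality \eqref{first} is deduced from the contraction theorem
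for relative entropy in \cite{CDZ}. For triangular matrices it is enough to
split off a part common to all rows, a device that goes back to Doeblin, and to
use the log-sum inequality \cite[Theorem~2.7.1]{CT}: for positive numbers
$a_r,b_r$,
\begin{equation}\label{logsum}
\Bigl(\sum_r a_r\Bigr)\log_2\frac{\sum_r a_r}{\sum_r b_r}
\leq\sum_r a_r\log_2\frac{a_r}{b_r}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:entropy}]
Since $\x$ is positive, $\bU$ has no zero column, so $\bv$ is positive.

The last row of $\bU$ is $\e_n$. Comparing it with row $i$ shows that
$\alpha\leq U_{in}$ for every $i$. Subtracting $\alpha$ from each entry of the
last column of $\bU$ thus leaves a nonnegative matrix $\bW$ with row sums
$1-\alpha$, and
\[
\x=\y\bW+\alpha\e_n,\qquad \bv=\bu\bW+\alpha\e_n.
\]
Apply \eqref{logsum} to these expressions for $x_j$ and $v_j$, omitting the
terms that vanish in both. The common term $\alpha$, present when $j=n$,
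contributes zero, so
\[
x_j\log_2\frac{x_j}{v_j}\leq\sum_i y_iW_{ij}\log_2(ny_i).
\]
Summing over $j$ gives
$\sum_j x_j\log_2(1/v_j)-H(\x)\leq(1-\alpha)(\log_2n-H(\y))$, which is
\eqref{first}.

Inequality \eqref{second} says that $\sum_j x_j\ln(nv_j)<0$. As $\x\neq\y$,
there is a least $k$ with $U_{kk}<1$. The rows above row $k$ are those of the
identity matrix, so $nv_k=U_{kk}\neq1$. Now $\ln t\leq t-1$, strictly for
$t\neq1$, and $x_j\leq x_i$ for $j\geq i$. Hence
\[
\sum_j x_j\ln(nv_j)<\sum_j x_j(nv_j-1)
=\sum_i\sum_{j\geq i}U_{ij}x_j-1\leq\sum_i x_i-1=0.\qedhere
\]
\end{proof}

\section{Conclusions}

For nonnegative, nonincreasing vectors, both triangular characterizations of
majorization, with the bound of $n-1$ transforms, come from the one chain
\eqref{chain}. Read forwards it consists of $\bB$-transforms, and read backwards
it consists of $\bA$-transforms. The resulting matrices need not be sparse, but
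a second explicit choice of transfers meets the bound of $2n-1$ nonzero entries.
For distinct $\x,\y\in\cP_n$, the entropy inequality of Bruno and Vaccaro holds
for every upper triangular row-stochastic matrix that takes $\y$ to $\x$.

\end{document}
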